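# Polynomial Safety Layers of Optimal Depth for Moving Ellipsoidal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of safe commands of a control system changes with its state. A safety layer made of additions and multiplications must therefore be rebuilt at every sampling instant or accept the constraints as inputs. We determine the cost of the second option. We construct one polynomial that maps the coefficients of a convex quadratically constrained quadratic program (QCQP) to a feasible point with objective error at most $\delta$. For $m$ normalized constraints with feasibility margin $\gamma$, its degree is at most $(2m)^C/(\gamma\delta)$ in every dimension, where $C$ is an absolute constant. The dependence on $\gamma$ and $\delta$ is optimal. For fixed $m$ and $\gamma$, a square-activation network with constant weights can thus project onto an intersection of moving ellipsoids with error $\varepsilon$ and exact feasibility at depth $2\log_2(1/\varepsilon)+O(1)$. The factor two is necessary for two unit discs in the plane, and for one ellipse that may become flat. For one ellipsoid whose axes are bounded above and below, half this depth suffices.

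**Keywords:** safety filters, hard output constraints, quadratically constrained quadratic programs, polynomial networks, multiplicative depth, interior-point methods

## 1 Introduction

Constraints on a learned controller usually depend on the situation in which it acts. For example, the accelerations that keep a drone inside a corridor depend on its position and velocity. Findeisen et al. (2026) describe these accelerations by an ellipsoid and correct the proposal of a policy with a polynomial safety layer. Their layer unrolls an iteration that Schlor et al. (2025) developed for encrypted optimization. It uses only additions and multiplications once its coefficients are given. These coefficients are computed from the current ellipsoid by a rule involving eigenvalues, a square root and divisions. They can be replaced by conservative constants, but in either case the certified number of blocks grows as a power of $1/\varepsilon$.

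We consider layers with constant weights that receive the constraints together with the proposal. We ask how deep such a layer must be to return a feasible point within distance $\varepsilon$ of the projection. Table 1 gives the answer. Its last two rows follow from a more general construction, a polynomial of optimal degree that approximately solves every normalized convex QCQP with a given number of constraints and a given margin. None of the bounds depends on the dimension.

*Table 1: Optimal degree and depth when the constraints are inputs. Degrees are given up to constant factors and depths up to additive constants.*

| Feasible set supplied to the layer | Degree | Depth |
|---|---|---|
| One ellipsoid, axes bounded above and below | $\varepsilon^{-1}$ | $\log_2(1/\varepsilon)$ |
| One ellipsoid $\{v+Lw:\lVert w\rVert\le1\}$ with $\lVert L\rVert\le1$ | $\varepsilon^{-2}$ | $2\log_2(1/\varepsilon)$ |
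| Intersection of two or more ellipsoids, number and margin fixed | $\varepsilon^{-2}$ | $2\log_2(1/\varepsilon)$ |

Other architectures enforce convex constraints by radial scaling (Tordesillas et al., 2023) or by cone projections (Oh et al., 2026). They use divisions, comparisons or root finding. Schlor et al. (2025) leave a better treatment of encrypted constraint data and of more general problems open. Smoothing a solution map as in the multivariate Jackson theorem (Newman and Shapiro, 1964) gives a polynomial whose degree grows with the number of inputs. For general Lipschitz maps this growth cannot be avoided (Nemirovskii and Semenov, 1973). Moreover, projections need not be Lipschitz in the constraint data (Robinson, 1982; Mestres et al., 2023). Our lower bounds turn this known effect into bounds on the degree.

Our construction combines short-step path following (Nesterov and Nemirovskii, 1994) with Bernstein's idea of obtaining a polynomial as an expectation over coin tosses. One of its tests is modeled on the witness size of a span program (Reichardt, 2009). To avoid a logarithmic loss, we run the cheap early steps at higher confidence, as is common in quantum estimation (see, e.g., Kothari and O'Donnell, 2023).

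Section 2 constructs the layer and proves its guarantees. Section 3 applies it to moving ellipsoids and proves the lower bounds.

## 2 Safety layer with the constraints as inputs

We call $\frac12u^\top Mu+a^\top u+c$ a *normalized quadratic* on $\mathbb R^n$ if $0\preceq M\preceq I$, $\|a\|\le1$ and $|c|\le1$. All norms are Euclidean or spectral. For normalized quadratics $f,g_1,\dots,g_m$, consider

$$
f^\star=\min_{u\in\mathcal C}f(u),\qquad \mathcal C=\{u:g_j(u)\le0,\ j=1,\dots,m\}. \tag{1}
$$

The first constraint is the input bound $g_1(u)=\frac12(\|u\|^2-1)$. The *data* are the coefficients of $f,g_2,\dots,g_m$. They have *margin* $\gamma$ if some $\bar u$ satisfies $g_j(\bar u)\le-\gamma$ for all $j$. The layer is not given $\bar u$.

Fix $0<\gamma\le\frac12$ and $0<\delta\le1$. In this section, "polynomial" means polynomial in the data. The letter $P$ denotes a bound of the form $(2m)^C$ with an absolute exponent, which may differ between occurrences.

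Unrolling an iteration multiplies the degrees of its steps. We instead define a randomized iteration whose transition probabilities are polynomials, and take its expected output as the layer. Once the random outcomes are fixed, the iterates are constants. The degrees of the steps therefore add.

### 2.1 Path following in the multipliers

We first replace (1) by an unconstrained problem. With $\tau=\gamma\delta/6$, set

$$
q_0=3+\tfrac{\gamma}{12}f,\qquad q_j=q_0+g_j+\tau\quad(j\ge1),\qquad \Gamma=\max_{0\le j\le m}q_j .
$$

Write $q_j(u)=\frac12u^\top M_ju+a_j^\top u+c_j$. These coefficients have norm at most $5$. Furthermore, $M_1\succeq I$ and $q_1(u)\ge2+\|u\|^2/4$. The minimum $\Gamma^\star$ of $\Gamma$ thus lies in $[2,5]$.

For $\lambda\in\mathbb R^{m+1}$ let $q_\lambda=\sum_j\lambda_jq_j$, with coefficients $M_\lambda,a_\lambda,c_\lambda$. For $\lambda>0$ put $S=M_\lambda^{-1}$ and $\Lambda=\operatorname{diag}(\lambda)$. The minimizer of $q_\lambda$ is $u=u(\lambda)=-Sa_\lambda$. Let $G$ have the columns $\nabla q_j(u)$, and define $\varphi(\lambda)=\frac12(\mathbf 1^\top\lambda)^2-q_\lambda(u)$. For $\lambda+\zeta>0$, completing the square gives

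$$
\begin{aligned}
u(\lambda+\zeta)&=u(\lambda)-M_{\lambda+\zeta}^{-1}G\zeta,\\
\varphi(\lambda+\zeta)&=\varphi(\lambda)+\nabla\varphi(\lambda)^\top\zeta+\tfrac12(\mathbf 1^\top\zeta)^2+\tfrac12(G\zeta)^\top M_{\lambda+\zeta}^{-1}G\zeta .
\end{aligned}\tag{2}
$$

For $t>0$, the gradient and Hessian of $\Psi=t\varphi-\sum_j\log\lambda_j$ are

$$
r=t\big[(\mathbf 1^\top\lambda)\mathbf 1-q(u)\big]-\Lambda^{-1}\mathbf 1,\qquad
H=t\big[\mathbf 1\mathbf 1^\top+G^\top SG\big]+\Lambda^{-2},
$$

where $q=(q_0,\dots,q_m)$. We will replace $S$ by a polynomial $\tilde S$. A tilde marks a quantity in which this replacement has been made everywhere, including in $u$ and $G$.

**Lemma 1 (Newton candidate).** *Suppose $0\preceq\tilde S\preceq S$ and $t(\tilde u-u)^\top M_\lambda(\tilde u-u)\le1$. Define*

$$
\zeta=-\tilde H^{-1}\tilde r,\qquad \nu^2=\zeta^\top\tilde H\zeta,\qquad u^+=\tilde u-\tilde S\tilde G\zeta,\qquad s^+=\mathbf 1^\top(\lambda+\zeta).
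$$

*Then, for all $j$,*

$$
t\lambda_j\big(q_j(u^+)-s^+\big)\le\nu^2-\tfrac12,\qquad
t(\mathbf 1^\top\lambda)(s^+-\Gamma^\star)\le(m+2)(1+\nu). \tag{3}
$$

*Proof.* Let $d=u^+-\tilde u$. Row $j$ of $\tilde H\zeta=-\tilde r$ reads

$$
t\lambda_j\big[q_j(\tilde u)+\nabla q_j(\tilde u)^\top d-s^+\big]=\zeta_j/\lambda_j-1 .
$$

We have $|\zeta_j|/\lambda_j\le\nu$. Since $\tilde SM_\lambda\tilde S\preceq\tilde S$, we also have $t\,d^\top M_\lambda d\le\nu^2$. Adding the quadratic term of $q_j$ bounds the first expression in (3) by $\nu-1+\nu^2/2\le\nu^2-\frac12$.

For the second inequality, sum the rows. The assumption on $\tilde u$ and Cauchy–Schwarz give $t[q_\lambda(\tilde u)+\nabla q_\lambda(\tilde u)^\top d]\le t\,q_\lambda(u)+\frac12+\nu$. Finally, $q_\lambda(u)\le(\mathbf 1^\top\lambda)\Gamma^\star$. ∎

A *state* $z=(t,\lambda,\Sigma,y)$ also contains an invertible scaling matrix $\Sigma$ and a guess $y$ for $\varphi(\lambda)$. Together with the data it determines

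$$
A=\Sigma^\top H\Sigma,\qquad b=\Sigma^\top r,\qquad e=t(\varphi(\lambda)-y).
$$

Let $\alpha=\alpha_0/m$ with a sufficiently small absolute constant $\alpha_0$. The state is *centered* for the data if $\|A-I\|\le4\alpha$, $\|b\|\le\alpha$ and $|e|\le1$.

**Lemma 2 (Centered states).**

*(a) There is a state $z_0$, with $1/P\le t_0\le1$, that is centered for all data.*

*(b) Let $z$ be centered. Let $\hat A=\hat A^\top$, $\hat b$ and $\hat e$ be within $\alpha^2$ of $A$, $b$ and $e$. Then*

$$
z'=(t',\lambda',\Sigma',y')=\big((1+\alpha^3)t,\ \lambda-\Sigma\hat b,\ \Sigma\hat A^{-1/2},\ y+\hat e/t\big) \tag{4}
$$

*is centered, and $\lambda'\ge\lambda/2$.*

*(c) A centered state with $t\ge t_0$ satisfies $\|u(\lambda)\|\le P$ and*

$$
\|\Lambda^{-1}\Sigma\|\le2,\qquad 1\le\mathbf 1^\top\lambda\le P,\qquad t\lambda_1\ge1/P,\qquad |y|\le P. \tag{5}
$$

*Proof.* (a) Put $\ell=((m+1)t_0)^{-1/2}$ and choose

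$$
\lambda=\ell\mathbf 1,\qquad \Sigma=(t_0\mathbf 1\mathbf 1^\top+\ell^{-2}I)^{-1/2},\qquad y=\tfrac12(\mathbf 1^\top\lambda)^2 .
$$

Then $A-I=t_0\Sigma G^\top SG\Sigma$, $b=-t_0\Sigma q(u)$ and $e=-t_0q_\lambda(u)$. Here $\|\Sigma\|\le\ell$, $\|S\|\le1/\ell$ and $\|u\|\le5(m+1)$. All three quantities have norm at most $Pt_0\ell\le P\sqrt{t_0}$, with $P$ independent of $t_0$. Take $t_0$ small enough that the state is centered and $\ell\ge3$.

(b) By (2), the third derivative of $\varphi$ along $\zeta$ is $-3(G\zeta)^\top SM_\zeta SG\zeta$. With $\varrho^2=\zeta^\top H\zeta$ we have $|\zeta_j|\le\varrho\lambda_j$, so $-\varrho M_\lambda\preceq M_\zeta\preceq\varrho M_\lambda$. Hence the third derivative of $\Psi$ along $\zeta$ is at most $3\varrho^3$ in absolute value. The basic estimate for self-concordant functions (Nesterov and Nemirovskii, 1994, Theorem 2.1.1) then gives, for $\varrho<2/3$,

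$$
(1-\tfrac32\varrho)^2H(\lambda)\preceq H(\lambda+\zeta)\preceq(1-\tfrac32\varrho)^{-2}H(\lambda).
$$

For $\zeta=-\Sigma\hat b$ we have $\varrho\le\alpha+O(\alpha^2)$, and in particular $\lambda'\ge\lambda/2$. Along the step, $\Sigma^\top H\Sigma=I+O(\alpha)$. Integration gives $\Sigma^\top r(\lambda')=b-\hat b+O(\alpha^2)=O(\alpha^2)$. After the change of $\Sigma$, the scaled Hessian is within $3\alpha+O(\alpha^2)$ of $I$.

Increasing $t$ changes $H$ by a factor of at most $1+\alpha^3$ and replaces $r$ by $(1+\alpha^3)r+\alpha^3\Lambda^{-1}\mathbf 1$. Since $\Lambda^{-2}\preceq H$, this changes the scaled gradient and Hessian by $O(\alpha^2)$. Finally,

$$
t(\varphi(\lambda')-\varphi(\lambda))=\Psi(\lambda')-\Psi(\lambda)+\sum_j\log(\lambda'_j/\lambda_j)=O(m\alpha),
$$

so the new value of $e$ is $O(\alpha_0)$. The implied constants are absolute, and $z'$ is centered for small $\alpha_0$.

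(c) The first bound in (5) follows from $\Lambda^{-2}\preceq H$. Apply Lemma 1 with $\tilde S=S$, where $\nu^2=b^\top A^{-1}b\le\frac14$. This gives $s^+\ge q_1(u^+)\ge2+\|u^+\|^2/4$ and $\frac12\le s^+/\mathbf 1^\top\lambda\le\frac32$. Thus $\mathbf 1^\top\lambda\ge1$, and (3) gives $s^+\le P$. It follows that $\mathbf 1^\top\lambda\le P$ and $\|u^+\|\le P$.

By (3) again, $t\lambda_1s^+\ge\frac14$, which bounds $t\lambda_1$ from below. Since $t\lambda_1\|u^+-u\|^2\le\nu^2$, we obtain $\|u\|\le P$. Then $|y|\le|\varphi(\lambda)|+1/t\le P$. ∎

### 2.2 Polynomial tests for a state

We fix the constants in (5) and call a state with $t\ge t_0$ *admissible* if it satisfies (5). This property does not involve the data. For data that do not fit the state, $A$, $b$ and $e$ can be large, so they cannot serve directly as probabilities. The next lemma supplies a factor that keeps them bounded. It is the step that makes the degree linear in $t$ and independent of $n$.

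**Lemma 3 (Bounded measurements).** *For each admissible state there are polynomials $\tilde S$ and $\chi$ of degree at most $Pt$ with the following properties. For all data, $\tilde S$ satisfies the assumptions of Lemma 1, and*

$$
0\le\chi\le1,\qquad \chi\,(\|\tilde A\|+\|\tilde b\|+|\tilde e|)\le P .
$$

*If the state is centered, then $\chi\ge1-\alpha^3$, and $\chi\tilde A,\chi\tilde b,\chi\tilde e$ are within $\alpha^2/2$ of $A,b,e$.*

*Proof.* For $\kappa>1$ and $0<\beta<1$ there is a univariate polynomial $\pi$ of degree $O(\sqrt\kappa\log(2/\beta))$ with

$$
1-\beta\le s\,\pi(s)\le1\qquad(1\le s\le\kappa). \tag{6}
$$

Indeed, let $1-s\pi(s)$ be the square of a Chebyshev polynomial for $[1,\kappa]$, scaled to equal one at $s=0$.

By (5), $I/(Pt)\preceq M_\lambda\preceq PI$ for all data. Choose $T=Pt$ to exceed $2m$, $1/\alpha$, $t$, the norms of $M_\lambda$, $a_\lambda$, $S$ and $\Sigma$, and the ratio of these two spectral bounds. Applying (6) to a multiple of $M_\lambda$ gives $(1-\beta)S\preceq\tilde S\preceq S$. The resulting errors in $u,A,b,e$ are at most $\beta$ times an absolute power of $T$. A suitable negative power of $T$ for $\beta$ therefore makes these errors at most $\alpha^3$ and ensures the assumptions of Lemma 1. The degree of $\tilde S$ is $O(\sqrt T\log T)=O(T)$.

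To construct $\chi$, consider the $2m+3$ points $\lambda'=\lambda+\zeta$, where $\zeta$ is zero or $\pm\frac14$ times a column of $\Sigma$. Let $e'=t(\varphi(\lambda')-y)$, and let $E$ be the largest $|e'|$. Since $|\zeta_j|\le\lambda_j/2$, equation (2) gives

$$
\tfrac13\,t\,\zeta^\top\nabla^2\varphi\,\zeta\ \le\ e'-e-t\nabla\varphi^\top\zeta\ \le\ t\,\zeta^\top\nabla^2\varphi\,\zeta. \tag{7}
$$

Adding the left inequalities for $\zeta$ and $-\zeta$ shows $t\zeta^\top\nabla^2\varphi\,\zeta\le6E$. Hence $t|\nabla\varphi^\top\zeta|\le8E$. By (5), the logarithmic terms contribute at most $P$ to $A$ and $b$. Since $A\succeq0$, its diagonal controls its norm, and

$$
\|A\|+\|b\|+|e|\le P(1+E). \tag{8}
$$

Conversely, if the state is centered, then (7) gives $E\le P$. In that case (2) also gives $\|u(\lambda')-u(\lambda)\|^2\le Pt\,\zeta^\top G^\top SG\zeta\le P$, so $\|u(\lambda')\|\le P$.

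For each of these points, define

$$
D=t\begin{pmatrix}2c_{\lambda'}+2y-(\mathbf 1^\top\lambda')^2&a_{\lambda'}^\top\\ a_{\lambda'}&M_{\lambda'}\end{pmatrix},\qquad
W=\min_{\xi=(1,\xi')}\big(\|\xi\|^2+\|D\xi\|^2\big).
$$

The matrix $D$ is affine in the data and $\|D\|\le Pt$. The vector $w=(1,u(\lambda'))$ satisfies $Dw=(-2e',0)$. Taking $\xi=w$ shows $W\le P$ if the state is centered.

For arbitrary data, let $\xi$ attain the minimum. The last $n$ entries of $D\xi$ equal $tM_{\lambda'}(\xi'-u(\lambda'))$, and $tM_{\lambda'}\succeq I/P$. Thus $\|w\|\le\|\xi\|+P\|D\xi\|\le P\sqrt W$, and

$$
2|e'|=|\xi^\top Dw|\le\|D\xi\|\,\|w\|\le PW. \tag{9}
$$

The top left entry of $(I+D^2)^{-1}$ equals $1/W\le1$. By (6) with $\beta=\frac12$ and $\kappa=1+(Pt)^2$, the top left entry $\rho$ of $\pi(I+D^2)$ has degree at most $Pt$ and satisfies $1/(2W)\le\rho\le1/W$. Set

$$
\chi=\prod_{\lambda'}\big(1-(1-\rho)^N\big).
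$$

Some integer $N\le P$ gives $\chi\ge1-\alpha^3$ whenever the state is centered. The errors in $\chi\tilde A,\chi\tilde b,\chi\tilde e$ are then at most $3\alpha^3\le\alpha^2/2$. For all data, every factor of $\chi$ lies in $[0,1]$ and is at most $N/W$. Hence $\chi E\le P$ by (9), and (8) completes the proof. ∎

From now on $u^+$, $s^+$ and $\nu$ refer to this $\tilde S$. In particular, $\nu^2=\tilde b^\top\tilde A^{-1}\tilde b$.

**Lemma 4 (Estimation and acceptance).** *Let $z$ be admissible and $0<\eta\le1$. The following objects exist, with all polynomials of degree at most $Pt\log(2/\eta)$.*

*(a) A random estimate $(\hat A,\hat b,\hat e)$ with polynomial probabilities and values in a finite set that depends only on $m$. If $z$ is centered, it meets the assumptions of Lemma 2(b) with probability at least $1-\eta$.*

*(b) A polynomial $\theta$ such that $\theta u^+$ is a polynomial, and $0\le\theta\le1$ and $\theta\nu^2\le\frac18$ for all data. If $z$ is centered, then $\theta\ge1-\eta$.*

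*Proof.* (a) Let $B\le P$ be the bound in Lemma 3. For each entry $X$ of $\chi\tilde b$, $\chi\tilde e$ and the upper triangle of $\chi\tilde A$, toss a coin with head probability $\frac12(1+X/B)$. By Hoeffding's inequality, $P\log(2/\eta)$ independent tosses per coin estimate all entries to within $\alpha^2/(8m)$ with probability at least $1-\eta$. Round the estimates to a grid of that spacing. The total error in norm is then at most $\alpha^2/2$, and Lemma 3 gives the claim.

(b) Let $Y=\chi\tilde A+16\chi^2\tilde b\tilde b^\top\succeq0$, and let the integer $N\le P$ bound $\operatorname{tr}Y$ for all data. Define

$$
\vartheta=\chi\det(\chi\tilde A)\big(1-\operatorname{tr}(Y-I)/N\big)^N .
$$

The last factor lies between $0$ and $\exp(-\operatorname{tr}(Y-I))$. Moreover,

$$
\chi\det(\chi\tilde A)(1+16\nu^2)\le\det(\chi\tilde A)(1+16\chi\nu^2)=\det Y\le\exp\operatorname{tr}(Y-I).
$$

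Thus $0\le\vartheta\le1/(1+16\nu^2)$. For a centered state, $\vartheta=1-O(m\alpha)\ge\frac34$.

Let $\theta$ be the probability of a majority of heads in $O(\log(2/\eta))$ tosses of a coin with head probability $\vartheta$. Markov's inequality gives $\theta\le2\vartheta$. Hoeffding's inequality gives $\theta\ge1-\eta$ for a centered state. The polynomial $\theta$ is divisible by $\vartheta$ and hence by $\det\tilde A$. Since $\zeta=-\Sigma\tilde A^{-1}\tilde b$, this determinant is the only denominator in $u^+$. ∎

### 2.3 Feasibility, accuracy and depth

**Theorem 5 (One polynomial for all data).** *There is an absolute constant $C$ with the following property. For all $n,m,\gamma,\delta$ there is a polynomial map $u_{\mathrm S}$ of degree at most $(2m)^C/(\gamma\delta)$ such that*

$$
u_{\mathrm S}\in\mathcal C\qquad\text{and}\qquad f(u_{\mathrm S})\le f^\star+\delta
$$

*for all data with margin $\gamma$.*

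*Proof.* Put $t_k=(1+\alpha^3)^kt_0$ and $\eta_k=(t_k/t_K)^2$ for $k=0,\dots,K$. We choose $K$ below. Start at $z_0$. For $k<K$, draw the estimate of Lemma 4(a) at $z_k$ with $\eta=\eta_k$ and obtain $z_{k+1}$ from (4). Stop early if the update is undefined, is not admissible or violates $\lambda'\ge\lambda/2$. The set of possible runs is finite and independent of the data. The probability of each run is a polynomial.

For each state reached, let $\theta_k$ be the polynomial of Lemma 4(b) with $\eta=\eta_k$. Let $u_k,s_k,\nu_k$ be the quantities of Lemma 1. Set $\theta_k=0$ for all later indices, including $K+1$. Add a fallback with index $-1$:

$$
z_{-1}=z_0,\qquad u_{-1}=0,\qquad s_{-1}=5+1/(t_0\ell),\qquad \nu_{-1}=0 .
$$

It also satisfies (3), since $q_j(0)\le5$ and $\ell\ge3$. Define

$$
\omega_k=\theta_0\cdots\theta_k(1-\theta_{k+1}),\qquad u_{\mathrm S}=\mathbb E\sum_{k\ge-1}\omega_ku_k ,
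$$

where the sum covers the fallback and the states reached. The weights are nonnegative and sum to one. By Lemma 4, $u_{\mathrm S}$ is a polynomial of degree at most $\sum_kPt_k\log(2/\eta_k)\le Pt_K$.

We next bound $\Gamma(u_{\mathrm S})$. Let $h_k=\max(0,\nu_k^2-\frac14)$. From $\theta_k\nu_k^2\le\frac18$ we get $8\theta_kh_k\le1-\theta_k$, and therefore

$$
\omega_kh_k\le\omega_{k-1}/8\qquad(k\ge0). \tag{10}
$$

Fix $j$ and let $\mu_k$ be the value of $t\lambda_j$ in state $z_k$. Then $\mu_k\ge\mu_{k-1}/2$, so $\omega_kh_k/\mu_k\le\omega_{k-1}/(4\mu_{k-1})$. The slack of each candidate thus covers any violation by the next. On every run, (3) gives

$$
\sum_k\omega_k\big(q_j(u_k)-s_k\big)\le\sum_k\frac{\omega_k(h_k-\frac14)}{\mu_k}\le0 .
$$

By convexity, $\Gamma(u_{\mathrm S})\le\mathbb E\sum_k\omega_ks_k$. The second inequality in (3) and $\mathbf 1^\top\lambda\ge1$ give $s_k-\Gamma^\star\le P(1+h_k)/t_k$. With (10) it follows that

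$$
\Gamma(u_{\mathrm S})-\Gamma^\star\le P\sum_k\frac{\mathbb E\,\omega_k}{t_k}.
$$

For $k<K$, Lemmas 2 and 4 show that $z_{k+1}$ is reached and centered with probability at least $1-\sum_{i=0}^k\eta_i$. Hence

$$
\mathbb E\,\omega_k\le\mathbb E(1-\theta_{k+1})\le\sum_{i=0}^{k+1}\eta_i\le P\,(t_k/t_K)^2 .
$$

The last bound is trivial for $k=K$. Summing the geometric series gives $\Gamma(u_{\mathrm S})-\Gamma^\star\le P/t_K$. Choose the first $K$ for which this is at most $\tau/4$. The degree is then at most $P/(\gamma\delta)$.

It remains to return to (1). The objective varies by at most $3$ on the unit ball. Mixing a minimizer with $\bar u$, with weight $\tau/\gamma$ on $\bar u$, gives a point with all $g_j\le-\tau$ and $f\le f^\star+3\tau/\gamma$. Consequently,

$$
\Gamma(u_{\mathrm S})\le3+\tfrac{\gamma}{12}f^\star+\tfrac{\tau}{2}. \tag{11}
$$

Since $q_0\le\Gamma$, we obtain $f(u_{\mathrm S})\le f^\star+\delta$. Evaluating the Lagrangian at $\bar u$ shows that the optimal multipliers of (1) sum to at most $3/\gamma$. If $g=\max_jg_j(u_{\mathrm S})$ were positive, we would therefore have $f(u_{\mathrm S})\ge f^\star-3g/\gamma$. Then $\Gamma(u_{\mathrm S})\ge3+\frac{\gamma}{12}f^\star+\frac34g+\tau$, contradicting (11). ∎

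A *square network* alternates affine maps with the activation $s\mapsto s^2$. Its depth is the number of activation layers. A network of depth $N$ has degree at most $2^N$. Conversely, every polynomial of degree $d\ge1$ can be computed at depth $\lceil\log_2d\rceil$, although this may take very many neurons. For our layer a polynomial number suffices.

**Corollary 6 (Depth and size).** *A square network of depth $\log_2\frac1{\gamma\delta}+O(\log 2m)$ computes $u_{\mathrm S}$. For fixed $m$, its size is polynomial in $n$ and $1/(\gamma\delta)$.*

*Proof.* We represent polynomials as products of matrices with entries affine in the data. Call the number of factors the length and the largest matrix dimension the width. Under multiplication, lengths add and the larger width is kept. Under addition, a block-diagonal arrangement keeps the larger length and adds the widths. Our degree bounds used only these rules, so $u_{\mathrm S}$ has length at most $P/(\gamma\delta)$.

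Fix $m$. The matrices $\tilde S$ and $\pi(I+D^2)$ are sums of $O(t_K)$ powers and have width $O(nt_K)$. The coin probabilities and $\vartheta u^+$ arise from them by a bounded number of operations. Each transition probability and each $\theta_k$ is a sum of products with one term per vector of head counts. The number of terms is bounded by a power of $\log\frac1{\gamma\delta}$. Finally, $K=O(\log\frac1{\gamma\delta})$ and each step has boundedly many outcomes, so there are polynomially many runs. The width is thus polynomial.

Multiply the matrices in a balanced binary tree. Each level takes one activation layer, because $4ab=(a+b)^2-(a-b)^2$. ∎

**Remark 7 (State-dependent constraints).** Suppose the next state is polynomial in the current state and affine in the command. A discrete-time barrier condition for an ellipsoidal cell is then a convex quadratic constraint whose coefficients are polynomial in the state. On a bounded region with a uniform margin, Corollary 6 gives one network with constant weights for the complete filter. Training can differentiate through it with respect to both the proposal and the cell parameters.

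## 3 Projection onto moving ellipsoids

Let $x$ be the proposal and $u^\star$ its projection onto $\mathcal C$. For $\|x\|\le1$, take $f(u)=\frac12\|u\|^2-x^\top u$ in (1). Every feasible point satisfies $\frac12\|u-u^\star\|^2\le f(u)-f^\star$. With $\delta=\varepsilon^2/2$, the layer therefore has projection error at most $\varepsilon$ and depth

$$
2\log_2(1/\varepsilon)+\log_2(1/\gamma)+O(\log 2m). \tag{12}
$$

This covers intersections of ellipsoids $(u-v_j)^\top M_j(u-v_j)\le1$ with bounded data. After a constant rescaling, the coefficients in (1) have degree at most three in $(v_j,M_j)$.

A single ellipsoid $\{v+Lw:\|w\|\le1\}$ needs no margin assumption. For $\|L\|\le1$ and $\|x-v\|\le1$, apply Theorem 5 to the objective $\frac12\|Lw\|^2-(x-v)^\top Lw$ with $m=1$ and $\gamma=\frac12$, and return $v+Lw_{\mathrm S}$. This layer has degree $O(\varepsilon^{-2})$ with an absolute constant, even if $L$ is singular.

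### 3.1 Lower bounds in the plane

The following bounds hold even for layers that may return infeasible points.

**Theorem 8 (Necessary degree).** *Let $0<\varepsilon\le1/80$, and suppose a polynomial of degree $d$ approximates the projection in $\mathbb R^2$ with error at most $\varepsilon$.*

*(a) For the intersection of two unit discs, with centers of norm at most $\frac12$ and proposals of norm at most $2$ as inputs, $d\ge1/(40000\,\varepsilon^2)$.*

*(b) For the ellipse $\{Lw:\|w\|\le1\}$, with $\|L\|\le1$ and $\|x\|\le1$ as inputs, the same bound holds.*

*(c) For the data of (1) with $m=3$ and margin $\gamma\le\frac18$, $d\ge1/(160000\,\gamma\varepsilon^2)$.*

*Proof.* Put $a=20\varepsilon\le\frac14$. In each case we give inputs that are affine in $s\in[-\frac14,\frac14]$, and a point $s_0$ with $|s_0|\le\frac18$, such that the first coordinate of the projection satisfies

$$
|u_1^\star(s)|\le a,\qquad u_1^\star(0)=0,\qquad |u_1^\star(s_0)|\ge a/5 .
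$$

The first output coordinate $p(s)$ is then bounded by $21\varepsilon$ and changes by at least $2\varepsilon$ between $0$ and $s_0$. Bernstein's inequality states that $|p'(s)|\le d\max|p|/\sqrt{1/16-s^2}$ (DeVore and Lorentz, 1993, Chapter 4). It follows that $d\ge1/(50|s_0|)$. In all three cases $u_1^\star(0)=0$ holds by symmetry.

(a) Take $x=(0,2)$, centers $\pm(a,s)$ and $s_0=2a^2$. The optimality conditions make $u^\star$ a convex combination of $x$ and the centers, so $|u_1^\star|\le a$. At $s_0$, let $u$ be the projection onto the disc with center $-(a,s_0)$. Then $-a\le u_1\le-a/2$ and $u_2\ge\frac12$. Hence $au_1+s_0u_2\ge0$, so $u$ also lies in the other disc and equals $u^\star$.

(b) Take $x=(0,1)$, let $L$ have the columns $(a,s)$ and $0$, and let $s_0=2a^2$. Then $u_1^\star/a$ is the value $s/(a^2+s^2)$ clipped to $[-1,1]$. It equals one at $s_0$. By continuity, allowing only invertible $L$ does not weaken the bound.

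(c) Take $x=(0,\frac12)$, $s_0=-8\gamma a^2$ and

$$
g_2=4\gamma\big(u_2+au_1-\tfrac14\big),\qquad g_3=4\gamma\big(u_2-au_1-\tfrac14\big)+su_2 .
$$

The origin gives margin $\gamma$, and $g_1$ is inactive. The projection onto $\{g_2\le0\}$ is $x-\mu(a,1)$ with $\mu=1/(4+4a^2)\in[\frac15,\frac14]$. For $s\le s_0$ this point has $g_3\le2\gamma a^2+s/4\le0$, so $u_1^\star=-a\mu$. For $s\ge s_0$, the vector $x-u^\star$ is a nonnegative combination of $(a,1)$ and $(-a,1+s/(4\gamma))$. Both second components are at least $\frac12$. Thus $|u_1^\star|\le2a\|x-u^\star\|\le a$. ∎

Parts (a) and (b) complete the last two rows of Table 1. Part (c), with $\varepsilon=\sqrt{2\delta}$, shows that the factor $1/(\gamma\delta)$ in Theorem 5 is optimal.

A term of order $\log m$ in (12) is also necessary. Use $m-2$ copies of $g_3$ with separate parameters in $\{0,s_0\}$. Then $u_1^\star=-a\mu$ if all parameters equal $s_0$, and $u^\star=(0,\frac14)$ otherwise. A multiple of the first output thus approximates the AND of $m-2$ bits to within $\frac14$. This requires degree $\Omega(\sqrt m)$ (Nisan and Szegedy, 1994).

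### 3.2 One ellipsoid with bounded axes

The examples above use a second constraint or a nearly flat ellipsoid. Without either, the degree is linear in $1/\varepsilon$.

**Proposition 9 (One well-conditioned ellipsoid).** *Fix $\kappa\ge1$ and $R\ge2$. Let $\mathcal C=\{u:(u-v)^\top M(u-v)\le1\}$, where $I\preceq M\preceq\kappa I$ and $\|x-v\|\le R$. As $\varepsilon\to0$, the least degree of a feasible polynomial in $(x,v,M)$ with projection error at most $\varepsilon$ is $\Theta(1/\varepsilon)$. The constants depend only on $\kappa$ and $R$.*

*Proof.* Translate so that $v=0$. Set $g=x^\top Mx$, $c=1/(2\kappa)$ and

$$
u(\lambda)=(I+\lambda M)^{-1}x,\qquad \psi(\lambda)=x^\top M(I+\lambda M)^{-2}x-1 .
$$

Both functions are holomorphic near the rectangle $-c\le\operatorname{Re}\lambda\le R$, $|\operatorname{Im}\lambda|\le1$.

Suppose $g\ge1-c$. Diagonalizing $M$ shows that $\psi(-c)\ge c$ and $\psi(R)\le R^2/(1+R)^2-1$. It also gives a constant $c'>0$ such that $|\operatorname{Im}\psi|\ge c'|\operatorname{Im}\lambda|$ on the rectangle and $\psi'\le-c'$ on $[-c,R]$. Thus $\psi$ has exactly one zero $\lambda^\star$ in the rectangle. This zero is real and simple, and $|\psi|$ is bounded below on the boundary. Since $\psi(0)=g-1$, we have $\|u(\lambda^\star)-x\|=O(|g-1|)$. The optimality conditions and the residue theorem give

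$$
u^\star=x+\mathbf 1_{\{g>1\}}\big(u(\lambda^\star)-x\big),\qquad
u(\lambda^\star)=\frac1{2\pi i}\oint u(\lambda)\frac{\psi'(\lambda)}{\psi(\lambda)}\,d\lambda .
$$

On the boundary, replace first $(I+\lambda M)^{-1}$ and then $1/\psi$ by $O(\log(1/\varepsilon))$ terms of the series $z^{-1}=(\bar z/B)\sum_k(1-|z|^2/B)^k$. Here $B$ bounds $|z|^2$ for all inputs. The real part of the resulting expression is a polynomial $Z$ of degree $O(\log^2(1/\varepsilon))$. It is within $\varepsilon$ of $u(\lambda^\star)$ if $g\ge1-c$, and has norm $O(\log(1/\varepsilon))$ for all inputs.

Convolving a step function with the Jackson kernel (DeVore and Lorentz, 1993, Chapter 7) gives a polynomial $J$ of degree $O(1/\varepsilon)$ with

$$
|J(g)-\mathbf 1_{\{g>1\}}|=O\big((1+|g-1|/\varepsilon)^{-2}\big)\qquad(0\le g\le\kappa R^2).
$$

The error of $x+J(g)(Z-x)$ is then $O(\varepsilon)$ for $g\ge1-c$, and $O(\varepsilon^2\log(1/\varepsilon))$ otherwise. Dividing by a constant $1+O(\varepsilon)$ makes the output feasible. Rescaling $\varepsilon$ gives the upper bound.

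For the lower bound, take $M=I$ and $x=(s,0,\dots,0)$ with $0\le s\le2$. Then $u_1^\star=(s+1-|s-1|)/2$. By Bernstein's classical theorem, polynomials of degree $d$ approximate $|s-1|$ on this interval with error at least a constant times $1/d$. ∎

## 4 Conclusion

A polynomial safety layer can accept its constraints as inputs and still guarantee feasibility. We constructed such a layer for convex QCQPs. Its degree is optimal in the accuracy and the margin, polynomial in the number of constraints and independent of the dimension. For projection, one well-conditioned moving ellipsoid requires depth $\log_2(1/\varepsilon)+O(1)$. A second ellipsoid, or an axis that may shrink to zero, doubles the leading term.

These results assume exact arithmetic, and we have not implemented the layer. Its constants are large, and its size is polynomial only for a fixed number of constraints. The optimal power of $m$ in Theorem 5 remains open, as does the dependence on $\kappa$ in Proposition 9. For embedded use, it would also be useful to know how closely a narrow network can approach the optimal depth.

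### Generative AI use

This paper and its proofs were produced by an AI model. The proofs have not been machine-checked.
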